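# A Single Potential Function for Constrained Boolean Pareto Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Qian, Yu and Zhou [2015] proved that Pareto optimization is faster in the worst case than the penalty function method, on minimum matroid optimization and on minimum cost coverage. The weights are positive integers, and the penalty is large enough to give the constraint priority. We give short, self-contained proofs of their four theorems. Both upper bounds follow from one lemma, which assigns a potential to each solution and shows that the least potential in the population falls at a fixed rate. Its hypothesis takes a few lines to check for each problem. The two lower bounds, originally imported from other papers, are proved directly on small examples.

## 1 Introduction

A general purpose search heuristic can handle a constraint in two ways. The *penalty function method* adds a multiple of the constraint violation to the objective. *Pareto optimization* keeps the violation as a second objective and stores the best trade-offs found so far. Qian, Yu and Zhou [2015] separated the two methods on two classes of Boolean problems. Their main result is the separation on minimum cost coverage, with a companion separation on matroids.

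Their upper bounds follow the scheme used for spanning trees by Neumann and Wegener [2006] and for set cover by Friedrich *et al.* [2010]. The first phase, analyzed by multiplicative drift [Doerr *et al.*, 2012], waits for the empty set. The second follows a greedy algorithm. It requires showing that the tracked solution is never lost, that the greedy step preserves its quality, and that the offspring is accepted. Later work on covering problems retains this tracking argument [Crawford, 2019; Zhang *et al.*, 2022; Qian *et al.*, 2024], and Zhang *et al.* develop it into a general framework. The lower bounds of Qian *et al.* [2015] rest on theorems quoted from Neumann and Wegener [2007] and Friedrich *et al.* [2010].

This paper replaces the analysis of the run by a statement about single solutions. We define a potential that respects domination and can always be lowered by flipping one bit. One expectation then bounds the whole running time. We need no drift theorem, no description of the Pareto front and no greedy selection rule, and the acceptance rule is examined only once.

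Let $n$ be the number of elements and $w_{\max}$ the largest of their positive integer weights. The penalty is assumed to give the constraint priority (Section 2.2). We prove the following, numbered as in [Qian *et al.*, 2015].

- On minimum matroid optimization of rank $r\ge1$, Pareto optimization finds an optimum in expected time $O(rn(\log n+\log w_{\max}+r))$ (Theorem 1). On a family with $r=\lfloor\sqrt n\rfloor$, the penalty function method takes $\Theta(r^2n(\log n+\log w_{\max}))$ (Theorem 2).
- On minimum cost coverage, Pareto optimization finds an $H_{cq}$-approximation in expected time $O(Nn(\log n+\log w_{\max}+N))$ (Theorem 3). Here $q$ is the required coverage, $c$ scales $q$ and all coverage values to integers, and $N\ge1$ counts the coverage values below $q$. On a family with $N=n-1$ and $w_{\max}=2^n$, the penalty function method takes at least $(n/2)^n$ (Theorem 4).

Several ingredients are known. The weight budget in the coverage proof is that of Friedrich *et al.* [2010] and Qian *et al.* [2015], and goes back to the analysis of the greedy algorithm [Chvátal, 1979; Wolsey, 1982]. The two branches of our potential correspond to their two phases. Using a logarithmic scale to turn multiplicative progress into additive progress is the idea behind the theorem of Doerr *et al.* [2012]. Our contribution is the single potential, the short verifications it permits, and a direct proof of Theorem 2. The example for Theorem 4 is due to Qian *et al.* [2024]. We do not revisit the comparison with the greedy algorithm on one instance in Section 5 of [Qian *et al.*, 2015].

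Section 2 fixes the setting and Section 3 proves the common lemma. Sections 4 and 5 treat the two problems, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Constrained Optimization

Let $U=\{1,\dots,n\}$ carry positive integer weights $w_i$. A solution is a set $x\subseteq U$, identified with a bit string, and its weight is $w(x)=\sum_{i\in x}w_i$. We write $x+i$ for $x\cup\{i\}$ and $x-i$ for $x\setminus\{i\}$.

**Definition 1 (Constrained Optimization)** *Given a violation function $v:2^U\to\mathbb R_{\ge0}$, minimize $w(x)$ subject to $v(x)=0$.*

Solutions with $v(x)=0$ are *feasible*, and $OPT$ is their least weight. A feasible solution of weight at most $\alpha\cdot OPT$ is an *$\alpha$-approximation*. Let $N$ be the number of distinct positive values of $v$.

Both methods below *mutate* a solution by flipping its bits independently, each with probability $1/n$. A prescribed *neighbor*, that is, a solution differing in exactly one bit, is produced with probability $\frac1n(1-\frac1n)^{n-1}\ge\frac1{en}$.

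### 2.2 The Penalty Function Method

**Algorithm 1** *Start from a uniformly random $x$. In each iteration, mutate $x$ into $x'$, and replace $x$ by $x'$ if $w(x')+\lambda v(x')\le w(x)+\lambda v(x)$.*

As in [Qian *et al.*, 2015], $\lambda$ is so large that solutions are compared first by $v$ and then by $w$. For integer $v$, any $\lambda>w(U)$ has this effect.

### 2.3 The Pareto Optimization Method

**Definition 2 (Domination)** *Write $y\succeq x$ if $w(y)\le w(x)$ and $v(y)\le v(x)$. Write $y\succ x$ if, in addition, one of these inequalities is strict.*

**Algorithm 2** *Start with a population $P$ consisting of one uniformly random solution. In each iteration:*

1. *Mutate a uniformly chosen member of $P$ into $x'$.*
2. *Unless some $z\in P$ has $z\succ x'$, remove all $z$ with $x'\succeq z$ from $P$ and insert $x'$.*

Step 2 has two immediate consequences.

**(P1)** If $y$ is the offspring or a member of the old population, the new population contains some $z\succeq y$.

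**(P2)** The members of $P$ are pairwise incomparable. They therefore have distinct violations, and $|P|\le N+1$.

### 2.4 Running Time Analysis

The running time is the number of iterations until the algorithm holds a solution of the required quality. Let $H_a=\sum_{j=1}^a1/j$, with $H_0=0$. For integers $a\ge1$ and $0\le b\le a$, the difference $H_a-H_b$ has $a-b$ terms, each at least $1/a$. Hence

$$H_a-H_b\ \ge\ \frac{a-b}{a}.\tag{1}$$

## 3 A Potential Function for Pareto Optimization

In the following lemma, $h(j)$ is a budget for repairing a violation of size $j$. The hypothesis says that some element always pays for itself out of this budget.

**Lemma 1** *Let $h$ be nondecreasing with $h(0)=0$. Suppose that for every infeasible $x$ there is an element $i$ with*

$$w_i\ \le\ h(v(x))-h(v(x+i)).\tag{2}$$

*Then Pareto optimization finds a feasible solution of weight at most $h(v(\emptyset))$ in expected time at most*

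$$en(N+1)\big(N+H_{w(U)}\big).$$

Since $H_{w(U)}\le1+\ln(nw_{\max})$, this is $O(Nn(\log n+\log w_{\max}+N))$ when $N\ge1$.

**Proof.** Call $x$ *affordable* if $w(x)+h(v(x))\le h(v(\emptyset))$. Let $\ell(x)\in\{0,\dots,N\}$ count the positive values of $v$ that are at most $v(x)$. Define

$$\varphi(x)=\begin{cases}\ell(x)&\text{if $x$ is affordable,}\\ N+H_{w(x)}&\text{otherwise.}\end{cases}$$

The empty set is affordable, so $\varphi(x)=0$ exactly when $x$ is affordable and feasible. These are the solutions we seek. Note that $\varphi(x)\le N+H_{w(x)}$ for every $x$. The potential has two properties.

*(a) If $y\succeq x$, then $\varphi(y)\le\varphi(x)$.* If $x$ is affordable, so is $y$, and $\ell(y)\le\ell(x)$. Otherwise $\varphi(y)\le N+H_{w(y)}\le\varphi(x)$.

*(b) If $\varphi(x)>0$, then $\sum_y\max\{0,\varphi(x)-\varphi(y)\}\ge1$, where $y$ runs over the neighbors of $x$.* If $x$ is affordable, take $i$ from (2). Then $x+i$ is affordable, and $v(x+i)<v(x)$ because $w_i>0$. This neighbor alone contributes at least $1$. If $x$ is not affordable, (1) gives

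$$\sum_{i\in x}\big(\varphi(x)-\varphi(x-i)\big)\ \ge\ \sum_{i\in x}\big(H_{w(x)}-H_{w(x)-w_i}\big)\ \ge\ \sum_{i\in x}\frac{w_i}{w(x)}\ =\ 1 .$$

Let $Z_t$ be the least potential in $P$ after $t$ iterations, and let $T$ be the first $t$ with $Z_t=0$. By (P1) and (a), $Z_{t+1}\le\min\{Z_t,\varphi(x')\}$, where $x'$ is the offspring. By (P2), each neighbor of a member attaining $Z_t$ is the offspring with probability at least $p=1/(en(N+1))$. So (b) gives

$$\mathbb E[Z_t]-\mathbb E[Z_{t+1}]\ \ge\ p\,\Pr[T>t].$$

Summing over $t$, as in additive drift analysis [He and Yao, 2001], yields $p\,\mathbb E[T]\le\mathbb E[Z_0]\le N+H_{w(U)}$. □

## 4 On Minimum Matroid Optimization

A matroid on $U$ is a nonempty family of *independent* sets that is closed under taking subsets and satisfies the exchange axiom: if $A$ and $I$ are independent and $|A|>|I|$, then $I+i$ is independent for some $i\in A\setminus I$. The rank $\operatorname{rk}(x)$ is the largest size of an independent subset of $x$. Put $r=\operatorname{rk}(U)$. A *basis* is an independent set of size $r$.

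**Definition 3 (Minimum Matroid Optimization)** *This is the problem of Definition 1 with $v(x)=r-\operatorname{rk}(x)$.*

Here $N=r$. Every feasible set contains a basis, so the optimal solutions are the bases of least weight.

**Theorem 1** *On minimum matroid optimization with $r\ge1$, Pareto optimization finds an optimal solution in expected time $O(rn(\log n+\log w_{\max}+r))$.*

We check (2) by the exchange step that underlies the matroid greedy algorithm [Edmonds, 1971].

**Proof.** Let $b_1\ge\dots\ge b_r$ be the weights in an optimal basis, and put $h(j)=b_1+\dots+b_j$. Suppose $v(x)=j\ge1$, so that $x$ has rank $r-j$. The basis elements with weights $b_j,\dots,b_r$ form an independent set of size $r-j+1$. By the exchange axiom, one of them, say $i$, raises the rank of $x$. Thus $v(x+i)=j-1$ and $w_i\le b_j=h(j)-h(j-1)$. Lemma 1 applies, and $h(v(\emptyset))=h(r)=OPT$. □

For the penalty function method, Neumann and Wegener [2007] analyze a chain of triangles attached to a clique. The delay arises because many triangles each need their own two-bit flip. We keep this idea, but replace the triangles by parallel pairs and the clique by loops. The resulting matroid comes from a multigraph, whereas theirs comes from a simple graph.

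**Example 1** *The set $U$ consists of $r$ disjoint pairs and $n-2r$ loops. A set is independent if it contains no loop and at most one element of each pair. Each pair has a light element of weight $n^2$ and a heavy element of weight $n^2+n$. Each loop has weight $1$.*

**Theorem 2** *For large $n$ and $1\le r\le\sqrt n$, the penalty function method needs expected time $\Theta(n^2H_r)$ to solve Example 1. For $r=\lfloor\sqrt n\rfloor$, this is $\Theta(r^2n(\log n+\log w_{\max}))$.*

**Proof.** For a solution $x$, let $u_1,u_2,u_3,u_4$ count its empty pairs, full pairs, heavy elements and loops. Then

$$v(x)=u_1,\qquad w(x)=n^2(r-u_1+u_2)+nu_3+u_4 .$$

As $u_4<n$ and $nu_3+u_4<n^2$, the method compares the vectors $(u_1,u_2,u_3,u_4)$ lexicographically. Let $\tau$ be the first time that $u_1=u_2=0$, and let $T\ge\tau$ be the first time that all four counts vanish, which is the running time.

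*Upper bound.* Once the earlier counts are zero, they stay zero and $u_k$ cannot grow. There are then $u_k$ different flips that lower $u_k$ and are accepted. These are two-bit flips for $k=3$, each of probability at least $1/(en^2)$, and one-bit flips otherwise. Adding the waiting times gives

$$\mathbb E[\tau]\le2enH_r,\qquad \mathbb E[T]\le2enH_r+en^2H_r+enH_n=O(n^2H_r).$$

*Lower bound.* Call a pair *stuck* if its heavy element is selected and its light element is not. A fixed pair is initially stuck with probability $1/4$. A mutation that flips one of its bits and no other paired bit would make it empty or full, and is rejected. So it stays stuck until some mutation flips one of its bits together with a second paired bit.

Each mutation does this with probability at most $4r/n^2$, independently of the past. The probability that it happens by time $\tau$ is therefore at most

$$\sum_{t\ge0}\Pr[\tau>t]\cdot\frac{4r}{n^2}\ \le\ \frac{8erH_r}{n}\ =\ o(1).$$

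Hence, for large $n$, the number $S$ of stuck pairs at time $\tau$ satisfies $\mathbb E[S]\ge r/5$.

From time $\tau$ on, exactly one element of each pair is selected. Each stuck pair must therefore wait for a mutation that flips both its bits. These waiting times are independent and geometric with parameter $n^{-2}$. Each is distributed as the ceiling of an exponential variable of rate $\mu=-\ln(1-n^{-2})\le1/(n^2-1)$. The maximum of $s$ such exponential variables has mean $H_s/\mu$, and $H_s\ge(s/r)H_r$ for $0\le s\le r$. Thus

$$\mathbb E[T]\ \ge\ (n^2-1)\,\mathbb E[H_S]\ \ge\ (n^2-1)H_r/5 .$$

The last assertion follows from $w_{\max}=n^2+n$. □

By Theorem 1, Pareto optimization is faster on Example 1 by a factor $\Omega(\log n)$ when $r=\lfloor\sqrt n\rfloor$, which is the gap obtained by Qian *et al.* [2015]. When $r=1$, the factor is $\Omega(n/\log n)$.

## 5 On Minimum Cost Coverage

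Let $f:2^U\to\mathbb R_{\ge0}$ be monotone and submodular. This means that $f(x+i)\ge f(x)$ and

$$f(y)-f(x)\ \le\ \sum_{i\in y}\big(f(x+i)-f(x)\big)\qquad\text{for all }x,y\subseteq U.\tag{3}$$

**Definition 4 (Minimum Cost Coverage)** *Given $0<q\le f(U)$, minimize $w(x)$ subject to $f(x)\ge q$.*

As in [Qian *et al.*, 2015], let $c>0$ be the least number for which $cq$ and all values $cf(x)$ are integers; it is assumed to exist. We take

$$v(x)=c\max\{0,\,q-f(x)\}\in\{0,1,\dots,cq\}.$$

The factor $c$ does not affect domination, and so does not affect Algorithm 2. Now $N$ is the number of values of $f$ in $[0,q)$.

**Theorem 3** *On minimum cost coverage with $N\ge1$, Pareto optimization finds an $H_{cq}$-approximation in expected time $O(Nn(\log n+\log w_{\max}+N))$.*

We check (2) by summing it over an optimal solution.

**Proof.** Let $O$ be an optimal solution and put $h(j)=OPT\cdot H_j$. For an infeasible $x$, write $a=v(x)$ and $a_i=v(x+i)\le a$. Then

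$$\sum_{i\in O}(a-a_i)\ \ge\ a .$$

Indeed, if $a_i=0$ for some $i\in O$, that term suffices. Otherwise the inequality follows from (3) with $y=O$, since $f(O)\ge q$. In particular $O$ is nonempty, and by (1),

$$\sum_{i\in O}\big(h(a)-h(a_i)\big)\ \ge\ OPT\sum_{i\in O}\frac{a-a_i}{a}\ \ge\ OPT\ =\ \sum_{i\in O}w_i .$$

So some $i\in O$ satisfies (2). Lemma 1 applies, and $h(v(\emptyset))\le H_{cq}\cdot OPT$. □

For the penalty function method, we use the set cover instance on which Qian *et al.* [2024] trap the $(\mu+1)$-EA in a local optimum. With a single current solution, the argument is very short.

**Example 2** *Let $n\ge2$. For $i<n$, the set $C_i=\{i\}$ has weight $1$. The set $C_n=\{1,\dots,n-1\}$ has weight $2^n$. Put $f(x)=\big|\bigcup_{i\in x}C_i\big|$ and $q=n-1$.*

Here $c=1$, $N=OPT=n-1$ and $\log_2w_{\max}=n$.

**Theorem 4** *On Example 2, the penalty function method needs expected time at least $(n/2)^n$ to find an $H_{cq}$-approximation. This is at least exponential in each of $n$, $N$ and $\log w_{\max}$.*

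**Proof.** With probability $2^{-n}$, the initial solution is $\{n\}$. It is feasible, but it is not an $H_{cq}$-approximation, since $2^n>(n-1)H_{n-1}$. The only other feasible solution of weight at most $2^n$ is its complement. Leaving $\{n\}$ therefore requires flipping all $n$ bits at once, which takes $n^n$ iterations in expectation. □

By Theorem 3, Pareto optimization needs only $O(n^3)$ expected iterations on this example.

## 6 Conclusion

Both guarantees for Pareto optimization in [Qian *et al.*, 2015] come from one condition: every infeasible solution admits an element whose weight is covered by the resulting drop in a budget. For matroids the condition follows from the exchange axiom, and for coverage from submodularity. Lemma 1 turns it into a running time bound, using only properties (P1) and (P2) of the population. Two elementary examples supply the lower bounds for the penalty function method, so neither separation depends on an outside running time theorem.
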